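\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{notation*}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbb{I}}

\begin{document}
\title{Stable Outcomes and Identification in Games\\ with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Games with unspecified information usually identify payoffs only partially. We give conditions under which this loss vanishes in large markets with stable outcomes. There are $I$ players with discrete actions, each of whom affects the others' payoffs by $O(1/I)$. Each knows her own additive taste shock. Tastes are i.i.d., smoothly distributed, and independent of a common state that has bounded payoff effects and about which information is unrestricted. In every Bayes stable equilibrium, all but an expected fraction $O(I^{-1/4})$ of the players act as if the common payoff were known to equal its expectation given the outcome. If the common shock is additive and has mean zero given covariates, the moment conditions of the complete information model therefore hold up to $O(I^{-1/4})$, and under a rank condition the identified set shrinks to a point at that rate. We exhibit entry games in which the rate is exact, while the Bayes correlated equilibrium identified set for the same data does not shrink. If players also observe conditionally independent monotone signals of strength $\gamma$, every equilibrium reveals an additive common shock with mean squared error $O((\gamma^{4}I)^{-1/3})$. This rate is also attained.
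\end{abstract}

\section{Introduction}

Restaurants choosing whether to operate in a city, farmers adopting a new seed, and households selecting neighborhoods all face a payoff component that is shared by many people and known to few. They also see what the others have chosen, and they can reconsider. Applied work often treats such situations as games of complete information, on the grounds that the data describe a long-run outcome from which nobody wishes to move. But a player who is content with her choice need not know her payoff, and two contented players need not agree. Can the stability of an outcome take the place of an assumption on information?

Koh (2023) provides the language for this question. In his \emph{Bayes stable equilibrium}, each action is optimal given the player's signal and the realized action profile. The concept collects the rational expectations equilibria of all information structures that expand a baseline. It reduces to pure strategy Nash equilibrium when every player knows her entire payoff shock. Otherwise it can be very permissive, as his two-firm application shows, and he asks how its predictions might be sharpened while robustness is retained.

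We show that a large number of players is enough to remove the loss of identification. Each of $I$ players knows her own additive taste shock. Tastes are i.i.d., smoothly distributed and independent of a common state. The common part of payoffs is bounded, and one player's action moves it by $O(1/I)$. We assume nothing about who knows what regarding the state, and nothing about equilibrium selection. We obtain three results.

First, stability forces the players to behave as if they agreed. In every Bayes stable equilibrium, all but an expected fraction $O(I^{-1/4})$ of them best respond to a single belief, that of an outsider who sees only the outcome (Theorem \ref{thm:agree}). For binary actions and an additive shock, the conclusion extends at a slower rate to linear network interactions with diffuse weights (Theorem \ref{thm:network}).

Second, the usual complete information estimators are informationally robust. With an additive common shock, inverting market shares recovers the outsider's expectation of the shock. If the shock has mean zero given covariates, so does this expectation, even when information varies with the covariates. Under a rank condition, the Bayes stable equilibrium identified set thus has diameter $O(I^{-1/4})$ (Theorem \ref{thm:id}). We give entry games in which the diameter has exactly this order, although the Bayes correlated equilibrium identified set for the same data contains a ball of fixed radius (Theorem \ref{thm:sharp}).

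Third, a little dispersed information makes the common belief correct. Suppose that each player observes at least a conditionally independent signal whose mean rises with an additive common shock at rate $\gamma$. Then every Bayes stable equilibrium reveals the shock with mean squared error $O((\gamma^{4}I)^{-1/3})$, and all but an expected fraction $O((\gamma^{4}I)^{-1/6})$ of the players best respond to the true state. Both rates are attained in an entry game (Theorem \ref{thm:learn}).

The obstacle is that actions obey no law of large numbers. The outcome may depend on the state and on all $I$ tastes in an arbitrary way, and each player may read it differently in light of her own taste. We therefore apply a uniform law of large numbers to a \emph{deviation}. Informally, if many players act on information that the outsider lacks, market shares must be correlated with the outsider's forecast error. This is impossible, because he observes the shares. The only escape is to hide the correlation in the sampling noise of tastes, which has order $I^{-1/2}$. Changing the choices of a fraction $\lambda$ of the players requires a correlation of order $\lambda^{2}$, which gives the exponent $1/4$. Our lower bounds construct exact equilibria that exploit this escape.

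\subsubsection*{Related Literature}

Estimation with unspecified information builds on the Bayes correlated equilibrium of Bergemann and Morris (2016); see Magnolfi and Roncoroni (2023) for entry games and Gualdani and Sinha (2024) for discrete choice. Under that concept large numbers do not remove the role of information, as shown by Bergemann and Morris (2013) for identification in a continuum quadratic game and by Koessler, Scarsini and Tomala (2021) for anonymous games. Menzel (2016) develops inference for games with many players, covering complete information, private types and intermediate cases. Our moment conditions are those of Berry (1994), Berry, Levinsohn and Pakes (1995), Brock and Durlauf (2001) and Bayer and Timmins (2007). Our contribution is to establish their validity, and the size of their error, under arbitrary information about the common shock.

The reasoning behind Theorem \ref{thm:agree} descends from the agreement and no-trade theorems of Aumann (1976) and Milgrom and Stokey (1982). The closest theoretical work is Mossel, Mueller-Frank, Sly and Tamuz (2020), who also study a static equilibrium in which actions are observed. Their main agreement and aggregation results concern countably many agents with a common utility function and no payoff externalities. They use the fact that any one event is nearly independent of most private signals, which plays a role similar to our uniform law of large numbers. We allow private tastes and strategic interaction, and we obtain exact worst-case rates in finite games. Kalai (2004) and Deb and Kalai (2015) ask the reverse question, namely when Bayes Nash equilibria of large games are approximately free of regret.

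Revelation in rational expectations equilibrium goes back to Radner (1979). Goeree, Palfrey and Rogers (2006) show that dispersed tastes restore learning in a sequential model. A cube-root law appears in Vives (1993), for the growth of public precision over time in a Gaussian model. The force behind Theorem \ref{thm:learn} is the one he identifies: better public information weakens the response to private signals. We show that the same exponent is the worst case over all equilibria and all additional information in a static discrete game.

Finally, Kuwahara, Mikami and Yamamoto (2026) show that, with atomless types and an absolute continuity condition, public \emph{messages} can implement every Bayes correlated equilibrium. Our results show that public \emph{actions} are far more restrictive.

Section \ref{sec:model} presents the model and the agreement theorems. Section \ref{sec:id} studies identification, and Section \ref{sec:learn} studies information aggregation. Section \ref{sec:conclusion} discusses limitations. Proofs are collected in Appendix \ref{sec:proofs}.

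\begin{notation*}
We write $|\cdot|$ for the Euclidean norm. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $I$, $\gamma$, or the equilibrium. In the upper bounds they depend only on the numbers $J,B,L,\overline f,\underline f$ introduced below.
\end{notation*}

\section{Model}\label{sec:model}

\subsection{Discrete Games with Many Players}

Each player $i=1,\dots,I$ chooses $a_i\in\A=\{0,e_1,\dots,e_J\}\subset\R^J$, where $e_j$ is the $j$th unit vector and $0$ is an outside option. An outcome is $a=(a_0,a_1,\dots,a_I)$. The component $a_0$ takes finitely many values and records the actions of any other participants, whose behavior we leave unrestricted. Our upper bounds therefore apply group by group to games with several large groups, and to a fringe that competes with a few large firms. The vector of shares is $z=I^{-1}\sum_{i=1}^I a_i$.

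The state of the world is $\varepsilon=(\xi,\nu_1,\dots,\nu_I)$. The \emph{common state} $\xi$ lies in a standard Borel space. The \emph{tastes} $\nu_i\in\R^J$ are integrable, i.i.d.\ with distribution $F$, and independent of $\xi$. Payoffs are
\[
u_i(a,\varepsilon)=a_i\cdot\big(g_i(a_{-i},\xi)+\nu_i\big).
\]
For $y\in\R^J$, let $b(y)$ maximize $e\cdot y$ over $e\in\A$, with ties broken in a fixed order. The \emph{share function} is $s(y)=\E[b(y+\nu_i)]$.

\begin{assumption}[Small players]\label{as:small}
There is a function $g(a,\xi)$ with $|g(a,\xi)|\le B$ and $|g_i(a_{-i},\xi)-g(a,\xi)|\le L/I$ for all $i$, $a$ and $\xi$.
\end{assumption}

\begin{assumption}[Dispersed tastes]\label{as:disp}
For all $e\ne e'$ in $\A$, the variable $(e-e')\cdot\nu_i$ has a density bounded by $\overline f$.
\end{assumption}

\begin{assumption}[Responsive shares]\label{as:resp}
On $\{y:|y|\le B+1\}$, the function $s$ is continuously differentiable and the eigenvalues of its (symmetric) Jacobian are at least $\underline f>0$.
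\end{assumption}

We call $g$ the \emph{common payoff}. It need not be separable in $a$ and $\xi$, so the players may be uncertain about the strength or the sign of their interaction. Assumptions \ref{as:disp} and \ref{as:resp} hold for logit, nondegenerate probit, and random coefficient logit tastes.

\begin{example}[Entry game with many firms]\label{ex:entry}
Let $J=1$, let there be no other participants, and let
\[
g_i(a_{-i},\xi)=\mu+\kappa z_{-i}+\xi,\qquad z_{-i}=I^{-1}\textstyle\sum_{j\ne i}a_j,
\]
where $\xi$ is a bounded market shock. Assumption \ref{as:small} holds with $g=\mu+\kappa z+\xi$ and $L=|\kappa|$. Under complete information, let firms enter in decreasing order of $\nu_i$ until the next one would make a loss, as in Berry (1992). For either sign of $\kappa$ the result is a pure strategy Nash equilibrium, which we call the \emph{ordered equilibrium}. $\blacksquare$
\end{example}

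\subsection{Bayes Stable Equilibrium}

A baseline information structure $S$ gives each player a signal $t_i$. Until Section \ref{sec:learn} the baseline is $S^{taste}$, in which $t_i=\nu_i$. Koh (2023) uses a two-firm version of it as an alternative specification in his application.

\begin{defn}[Bayes stable equilibrium; Koh, 2023]
A joint distribution of $(\varepsilon,t,a)$ with the given marginal on $(\varepsilon,t)$ is a \emph{Bayes stable equilibrium} (BSE) if
\begin{equation}\label{eq:obey}
\E\big[(a_i-d_i)\cdot(g_i(a_{-i},\xi)+\nu_i)\big]\ge0
\end{equation}
for every $i=1,\dots,I$ and every measurable deviation $d_i=d_i(t_i,a)\in\A$. It is a \emph{Bayes correlated equilibrium} (BCE) if \eqref{eq:obey} holds for all deviations of the form $d_i(t_i,a_i)$.
\end{defn}

Condition \eqref{eq:obey} says that $a_i$ is optimal conditional on $(t_i,a)$, so it extends to randomized deviations. If an action is optimal given finer information, it satisfies \eqref{eq:obey}. Hence every rational expectations equilibrium of every expansion of $S$ induces a BSE. Conversely, every BSE arises in this way from the expansion that announces $a$. This is Theorem 1 of Koh (2023), whose argument does not require finitely many states.

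\subsection{Agreement at Stable Outcomes}

Fix a BSE. An outsider who sees only the outcome expects the common payoff to be
\[
m=\E[g(a,\xi)\mid a],\qquad\text{with mean squared error}\quad v=\E|g(a,\xi)-m|^2\le B^2.
\]
If the common payoff were known to equal $m$, player $i$ would choose $b(m+\nu_i)$. We measure the distance from this benchmark by the average payoff difference and by the fraction of players who depart from it:
\[
R=\frac1I\sum_{i=1}^I\big(b(m+\nu_i)-a_i\big)\cdot(m+\nu_i),\qquad
D=\frac1I\sum_{i=1}^I\one\{a_i\ne b(m+\nu_i)\}.
\]

\begin{thm}[Agreement]\label{thm:agree}
Under Assumptions \ref{as:small} and \ref{as:disp}, every BSE with baseline $S^{taste}$ satisfies
\[
\E R\le C\big((v/I)^{1/2}+I^{-1}\big),\qquad
\E D+\E|z-s(m)|\le C\big((v/I)^{1/4}+I^{-1/2}\big).
\]
In particular, $\E R\le CI^{-1/2}$ and $\E D+\E|z-s(m)|\le CI^{-1/4}$.
\end{thm}

In Example \ref{ex:entry}, Theorem \ref{thm:agree} says that every stable outcome is close to a Nash equilibrium of the complete information game with market shock $\E[\xi\mid a]$. Conversely, one obtains a BSE by announcing the tastes and any signal about $\xi$, and playing the ordered equilibrium at the posterior mean. Beliefs can thus be far from the truth, but differences in beliefs can hardly affect behavior.

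The proof uses only deviations that depend on $\nu_i$ and $m$. It applies without change if the players observe only the shares $z$, with $m=\E[g\mid z]$. This is the relevant case for consumers who see market shares but not individual purchases.

\subsection{Network Interactions}

Anonymity is not essential. Let $J=1$ and
\begin{equation}\label{eq:network}
g_i(a_{-i},\xi)=\xi+\beta_i+\sum_{j=1}^I w_{ij}a_j,\qquad |\xi|\le B,\quad w_{ii}=0,
\end{equation}
where the $\beta_i$ and $w_{ij}$ are arbitrary real numbers. Put $m_i=\E[\xi\mid a]+\beta_i+\sum_jw_{ij}a_j$ and
$\rho=I^{-1/2}+\big(I^{-1}\sum_{i,j}w_{ij}^2\big)^{1/2}$.

\begin{thm}[Agreement on networks]\label{thm:network}
Under \eqref{eq:network} and Assumption \ref{as:disp}, in every BSE with baseline $S^{taste}$ the expected fraction of players with $a_i\neq b(m_i+\nu_i)$ is at most $C\rho^{1/3}$.
\end{thm}

If each player responds with coefficient $\kappa$ to the average action of $d$ neighbors, then $\rho=I^{-1/2}+|\kappa|d^{-1/2}$. The condition $\rho\to0$ is the mean-field condition used for spin systems by Basak and Mukherjee (2017). We do not claim that the exponent $1/3$ is optimal. The next example shows that a large $I$ alone is insufficient.

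\begin{example}[Isolated pairs]
Let each player have one partner $j$, with $g_i=\xi-2+4a_j$. Let $\xi=\pm1/2$ with equal probability, let $\nu_i$ be uniform on $[-4,4]$, and let information be complete. In each pair, $(1,0)$ and $(0,1)$ each occur with probability $(4-\xi^2)/64$. The probabilities that $(1,1)$ and $(0,0)$ are the unique pure equilibrium differ by $3\xi/8$, and both are equilibria with probability $1/4$. In the last case select $(1,1)$ with probability $1/2-3\xi/4$, independently across pairs. Then $a$ is independent of $\xi$, so $\E[\xi\mid a]=0$. When $\xi=1/2$, $\nu_i\in(3/2,2)$ and $\nu_j<-5/2$, player $i$ enters although $m_i+\nu_i<0$. This event has a positive probability that does not depend on $I$. $\blacksquare$
\end{example}

\section{Econometric Model and Identification}\label{sec:id}

\subsection{Setup}

Markets have commonly known covariates $x$ in a finite set $\mathcal X$. The econometrician knows the distribution $\phi^x$ of $a$ at each $x$. Tastes have distribution $F^{x,\theta}$, and
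\[
g_i^{x,\theta}(a_{-i},\xi)=h_i^{x,\theta}(a_{-i})+\xi,\qquad \xi\in\R^J,
\]
where $F^{x,\theta}$ and $h_i^{x,\theta}$ are known up to a finite-dimensional parameter $\theta\in\Theta$. A distribution of $\xi$ is \emph{admissible} if it has mean zero and $|\xi|\le B_0$. The distribution is otherwise unknown and may vary with $x$.

\begin{assumption}[Baseline for identification]\label{as:econ}
Assumptions \ref{as:small}--\ref{as:resp} hold with $g=h^{x,\theta}(a)+\xi$, with the same constants for all $I$, all $x\in\mathcal X$, all $\theta\in\Theta$ and all $|\xi|\le B_0$.
\end{assumption}

\begin{defn}[Identified set]
The set $\Theta^{BSE}$ consists of all $\theta\in\Theta$ such that, at each $x$, some admissible distribution of $\xi$ and some BSE with baseline $S^{taste}$ generate $\phi^x$. The set $\Theta^{BCE}$ is defined in the same way using BCE.
\end{defn}

Information and equilibrium selection may both depend on $x$. In particular, a covariate that is excluded from payoffs is allowed to shift what the players know.

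\subsection{Point Identification in the Limit}

A researcher who assumed complete information would invert the shares. Let $\hat y^{x,\theta}(z)$ minimize $|s^{x,\theta}(y)-z|$ over $|y|\le B$, and define
\[
M^x(\theta)=\E\big[\hat y^{x,\theta}(z)-h^{x,\theta}(a)\mid x\big].
\]
This function is known from the data. With logit tastes, $\hat y$ is the familiar vector of log share ratios whenever that vector has norm at most $B$.

\begin{thm}[Identification]\label{thm:id}
Under Assumption \ref{as:econ}, every $\theta\in\Theta^{BSE}$ satisfies $\max_x|M^x(\theta)|\le CI^{-1/4}$. Suppose in addition that the data are generated by Bayes stable equilibria at $\theta_0$ with admissible shocks, and that for some $r>0$,
\begin{equation}\label{eq:rank}
\max_x|M^x(\theta)-M^x(\theta_0)|\ge r|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta.
\end{equation}
Then every $\theta\in\Theta^{BSE}$ satisfies $|\theta-\theta_0|\le Cr^{-1}I^{-1/4}$.
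\end{thm}

When the taste distribution is known and $h$ is linear in $\theta$, \eqref{eq:rank} is the rank condition for instrumental variables.

Theorem \ref{thm:id} also makes estimation conventional. Let $\hat\theta$ minimize $\max_x|\hat M^x(\theta)|$, where $\hat M^x$ is the sample analog. The triangle inequality gives
\[
r|\hat\theta-\theta_0|\le CI^{-1/4}+2\sup_{x,\theta}|\hat M^x(\theta)-M^x(\theta)|.
\]
In the linear case with known taste distribution, bounded regressors and bounded $\Theta$, the last term has the usual root-sample-size order. There is no need to search over decision rules or to discretize the shocks.

\subsection{The Exact Rate and a Comparison to Bayes Correlated Equilibrium}

Sampling noise in shares has order $I^{-1/2}$, so one might suspect that the exponent $1/4$ is an artifact of the proof. It is not, even when the data come from a game of complete information.

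\begin{example*}[\ref{ex:entry}, continued]
Let $h_i^{x,\theta}=w(x)^T\beta+\kappa z_{-i}$, where $w(x)$ is a vector of regressors and $\theta=(\beta,\kappa)$ lies in a compact set $\Theta$. Let $B_0=2$. Let $F^x$ be known, with a continuous, bounded and strictly positive density. The true parameter $\theta_0$ is interior, with $-1<\kappa_0\le0$. The data are generated by the ordered equilibrium under complete information, with $\xi$ uniform on $\{-1,0,1\}$. $\blacksquare$
\end{example*}

\begin{thm}[Sharpness]\label{thm:sharp}
In this example there is $c>0$ such that, for all sufficiently large $I$:
\begin{enumerate}
\item $\Theta^{BSE}$ contains every $(\beta,\kappa_0)$ with $|\beta-\beta_0|\le cI^{-1/4}$.
\item $\Theta^{BCE}$ contains every $\theta$ with $|\theta-\theta_0|\le c$.
\item At each $x$, some BSE that generates $\phi^x$, for some $\theta\in\Theta$ and some admissible shock, has $\E R\ge cI^{-1/2}$, $\E D\ge cI^{-1/4}$ and $\E|z-s(m)|\ge cI^{-1/4}$.
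\end{enumerate}
\end{thm}

For instance, take $\mathcal X=\{0,1\}$, $w(x)=1$ and $F^x=N(x,1)$. Then $\E[z\mid x=1]-\E[z\mid x=0]$ has a positive limit, so \eqref{eq:rank} holds with a fixed $r$ for large $I$. The diameter of $\Theta^{BSE}$ has exact order $I^{-1/4}$. Under BCE, neither the intercept nor the competition effect is identified in the limit. Since part 1 is an exact observational equivalence, no estimator can improve on the order $I^{-1/4}$ uniformly, however many markets are observed.

The proof of part 1 gives the same data a second explanation. Some markets that appear to have $\xi=0$ are reinterpreted as a pool of good and bad markets, tilted toward the bad by $\lambda=I^{-1/4}$. Firms just above the entry cutoff would then want to leave. They are kept in by private persuasion in the manner of Kamenica and Gentzkow (2011): in bad markets a fraction of order $\lambda$ of them are warned off, so the absence of a warning is good news. The warnings move the entry rate by order $\lambda^2=I^{-1/2}$, which is small enough to conceal.

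\section{Information Aggregation}\label{sec:learn}

Under $S^{taste}$, share inversion recovers $\E[\xi\mid a]$ but cannot recover $\xi$. We now strengthen the baseline slightly. In $S^{signal}$, player $i$ observes $t_i=(\nu_i,q_i)$.

\begin{assumption}[Weak signals]\label{as:signal}
The common payoff is $g(a,\xi)=h(a)+\xi$ with $\xi\in\R^J$. The signals $q_i\in\{-1,1\}^J$ are i.i.d.\ conditional on $\xi$, and the tastes are independent of $(\xi,q)$. For some $\gamma\in(0,1]$, the function $\bar q(\xi)=\E[q_i\mid\xi]$ satisfies
\[
(\bar q(\xi)-\bar q(\xi'))\cdot(\xi-\xi')\ge\gamma|\xi-\xi'|^2\qquad\text{for all states }\xi,\xi'.
\]
\end{assumption}

This is only a lower bound on information. The players may know much more, and their other signals may be arbitrarily correlated. Let $D^*$ be the fraction of players whose action is not a best response to $a_{-i}$ at the true state $\varepsilon$.

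\begin{thm}[Aggregation]\label{thm:learn}
\leavevmode
\begin{enumerate}
\item Under Assumptions \ref{as:small}--\ref{as:resp} and \ref{as:signal}, every BSE with baseline $S^{signal}$ satisfies
\[
\E\big|\xi-\E[\xi\mid a]\big|^2\le C\min\{1,(\gamma^4I)^{-1/3}\},\qquad
\E D^*\le C\min\{1,(\gamma^4I)^{-1/6}\}.
\]
\item In Example \ref{ex:entry}, let $\mu=0$ and fix any $\kappa$. Let $\xi$ be uniform on $[-1,1]$, let $\nu_i$ be uniform on $[-|\kappa|-4,|\kappa|+4]$, and let $\bar q(\xi)=\gamma\xi$. For all sufficiently large $I$ and all $\gamma\in(0,1/2]$, some BSE with baseline $S^{signal}$ satisfies both reverse inequalities with a constant $c>0$ in place of $C$.
\end{enumerate}
\end{thm}

For any fixed $\gamma>0$, Theorem \ref{thm:learn} says that stable outcomes of large games are approximate Nash equilibria of the true complete information game. The statement applies equally to a counterfactual game that satisfies the assumptions, even if the policy changes all information beyond the baseline.

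The threshold for revelation is $\gamma\asymp I^{-1/4}$, whereas pooling the signals reveals $\xi$ as soon as $\gamma\gg I^{-1/2}$. Between these orders the players collectively know the state, yet a stable outcome can leave a constant fraction of them mistaken.

\section{Conclusion}\label{sec:conclusion}

In the large games studied here, the assumption that outcomes are stable does the econometric work usually assigned to complete information. The approximation can be slow, and the results say little about markets with a handful of firms, where the finite-player methods of Koh (2023) remain necessary.

Two restrictions deserve further study. We assume that players know their own tastes and the distribution from which tastes are drawn. A privately perceived aggregate shock to that distribution would add noise that does not average out, as in Grossman and Stiglitz (1980), and our argument would not apply. We also assume that the common state affects all members of a group equally. It would be useful to know how much unobserved heterogeneity in exposure is compatible with agreement.

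\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aumann, R. J. (1976): ``Agreeing to Disagree,'' \emph{Annals of Statistics}, 4, 1236--1239.

Basak, A. and S. Mukherjee (2017): ``Universality of the Mean-Field for the Potts Model,'' \emph{Probability Theory and Related Fields}, 168, 557--600.

Bayer, P. and C. Timmins (2007): ``Estimating Equilibrium Models of Sorting across Locations,'' \emph{Economic Journal}, 117, 353--374.

Bergemann, D. and S. Morris (2013): ``Robust Predictions in Games with Incomplete Information,'' \emph{Econometrica}, 81, 1251--1308.

Bergemann, D. and S. Morris (2016): ``Bayes Correlated Equilibrium and the Comparison of Information Structures in Games,'' \emph{Theoretical Economics}, 11, 487--522.

Berry, S. (1992): ``Estimation of a Model of Entry in the Airline Industry,'' \emph{Econometrica}, 60, 889--917.

Berry, S. (1994): ``Estimating Discrete-Choice Models of Product Differentiation,'' \emph{RAND Journal of Economics}, 25, 242--262.

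Berry, S., J. Levinsohn and A. Pakes (1995): ``Automobile Prices in Market Equilibrium,'' \emph{Econometrica}, 63, 841--890.

Brock, W. and S. Durlauf (2001): ``Discrete Choice with Social Interactions,'' \emph{Review of Economic Studies}, 68, 235--260.

Deb, J. and E. Kalai (2015): ``Stability in Large Bayesian Games with Heterogeneous Players,'' \emph{Journal of Economic Theory}, 157, 1041--1055.

Goeree, J., T. Palfrey and B. Rogers (2006): ``Social Learning with Private and Common Values,'' \emph{Economic Theory}, 28, 245--264.

Grossman, S. and J. Stiglitz (1980): ``On the Impossibility of Informationally Efficient Markets,'' \emph{American Economic Review}, 70, 393--408.

Gualdani, C. and S. Sinha (2024): ``Identification in Discrete Choice Models with Imperfect Information,'' \emph{Journal of Econometrics}, 244.

Kalai, E. (2004): ``Large Robust Games,'' \emph{Econometrica}, 72, 1631--1665.

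Kamenica, E. and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101, 2590--2615.

Koessler, F., M. Scarsini and T. Tomala (2021): ``Correlated Equilibria in Large Anonymous Bayesian Games,'' arXiv:2107.06312.

Koh, P. S. (2023): ``Stable Outcomes and Information in Games: An Empirical Framework,'' \emph{Journal of Econometrics}, 237, 105499; arXiv:2205.04990.

Kuwahara, K., S. Mikami and Y. Yamamoto (2026): ``Public vs Private Communication in Bayesian Games,'' arXiv:2612.43542.

Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach Spaces}, Springer.

Magnolfi, L. and C. Roncoroni (2023): ``Estimation of Discrete Games with Weak Assumptions on Information,'' \emph{Review of Economic Studies}, 90, 2006--2041.

Menzel, K. (2016): ``Inference for Games with Many Players,'' \emph{Review of Economic Studies}, 83, 306--337.

Milgrom, P. and N. Stokey (1982): ``Information, Trade and Common Knowledge,'' \emph{Journal of Economic Theory}, 26, 17--27.

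Mossel, E., M. Mueller-Frank, A. Sly and O. Tamuz (2020): ``Social Learning Equilibria,'' \emph{Econometrica}, 88, 1235--1267.

Radner, R. (1979): ``Rational Expectations Equilibrium: Generic Existence and the Information Revealed by Prices,'' \emph{Econometrica}, 47, 655--678.

van der Vaart, A. and J. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Vives, X. (1993): ``How Fast Do Rational Agents Learn?'' \emph{Review of Economic Studies}, 60, 329--347.

\endgroup

\appendix
\part*{Appendix}
\section{Proofs}\label{sec:proofs}

\subsection{Two Lemmas}

We use the following standard bound (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). If $P_I$ is the empirical measure of $I$ i.i.d.\ draws from $P$, and $\mathcal K$ is a suitably measurable Vapnik--Chervonenkis (VC) class of sets, then $\E\sup_{K\in\mathcal K}|P_I(K)-P(K)|^2\le C/I$, where $C$ depends only on the VC dimension.

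Let $N(y,\eta)$ be the fraction of players for whom $|(e-e')\cdot(y+\nu_i)|\le\eta$ for some $e\neq e'$ in $\A$. Under $S^{taste}$, treat $q_i$ as a constant.

\begin{lem}\label{lem:ulln}
Under Assumption \ref{as:disp}, there is a random variable $\Delta\ge0$ with $\E\Delta^2\le C/I$ such that, simultaneously for all $y\in\R^J$, all $\eta\geq0$ and all families $(y_q)$ in $\R^J$ indexed by signal values,
\begin{equation}\label{eq:ulln}
\Big|\frac1I\sum_ib(y_{q_i}+\nu_i)-\sum_q\Pr(q\mid\xi)\,s(y_q)\Big|\le C\Delta,
\qquad N(y,\eta)\le C(\eta+\Delta).
\end{equation}
\end{lem}

\begin{proof}
Consider the sets $H\times\{q\}$, where $H$ is an intersection of at most $J+1$ open or closed half-spaces of $\R^J$ with normals of the form $e-e'$. They form a pointwise measurable VC class whose dimension depends only on $J$. Conditional on $\xi$, the pairs $(\nu_i,q_i)$ are i.i.d. Let $\Delta$ be the supremum over the class of the absolute difference between empirical and conditional probabilities. Then $\E\Delta^2\le C/I$. Each choice region $\{\nu:b(y+\nu)=e\}$ is such an $H$, which gives the first inequality. So is each slab $\{\nu:|(e-e')\cdot(y+\nu)|\le\eta\}$, and a slab has probability at most $2\overline f\eta$. This gives the second.
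\end{proof}

Because \eqref{eq:ulln} holds simultaneously, we may evaluate it at random arguments that depend on the tastes in any way. Write $\zeta=g(a,\xi)-m$, so that $\E[\zeta\mid a]=0$.

\begin{lem}\label{lem:basic}
Under Assumption \ref{as:small}, consider a BSE and deviations $d_i(t_i,a)$. Let $\bar d=I^{-1}\sum_id_i$ and $R^d=I^{-1}\sum_i(b(m+\nu_i)-d_i)\cdot(m+\nu_i)$. Then
\[
\E R+\E\big[\zeta\cdot(\bar d-s(m))\big]\le\E R^d+\sqrt2L/I.
\]
\end{lem}

\begin{proof}
In \eqref{eq:obey} write $g_i+\nu_i=(m+\nu_i)+\zeta+(g_i-g)$ and average over $i$. This gives
\[
0\le\E[R^d-R]+\E[\zeta\cdot(z-\bar d)]+\sqrt2L/I.
\]
Both $z$ and $s(m)$ are functions of $a$, so $\E[\zeta\cdot z]=\E[\zeta\cdot s(m)]=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:agree}}

Take $d_i=b(m+\nu_i)$. Then $R^d=0$, and $|\bar d-s(m)|\le C\Delta$ by Lemma \ref{lem:ulln}. Lemma \ref{lem:basic} and the Cauchy--Schwarz inequality give
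\[
\E R\le C\,\E[|\zeta|\Delta]+\sqrt2L/I\le C\big((v/I)^{1/2}+I^{-1}\big).
\]

Every summand of $R$ is nonnegative. If $a_i\neq b(m+\nu_i)$, then either the $i$th summand exceeds $\eta$, or player $i$ is counted in $N(m,\eta)$. Hence $D\le R/\eta+C(\eta+\Delta)$ for every $\eta>0$. Also $|z-s(m)|\le\sqrt2D+C\Delta$. Taking expectations and optimizing over $\eta$,
\begin{equation}\label{eq:chain}
\E D\le C\big((\E R)^{1/2}+I^{-1/2}\big),\qquad \E|z-s(m)|\le\sqrt2\,\E D+CI^{-1/2}.
\end{equation}
The remaining claims follow. $\square$

\subsection{Proof of Theorem \ref{thm:network}}

We may assume $\rho\le1$. Let $\eta=\rho^{1/3}$. For $|y|\le B$ and $\alpha\in\{0,1\}^I$, put $k_i(y,\alpha)=y+\sum_jw_{ij}\alpha_j$. For a function $\varphi:\R\to[0,1]$ with Lipschitz constant $1/\eta$, put
\[
\Delta_\varphi=\sup_{y,\alpha}\Big|\frac1I\sum_i\Big(\varphi\big(\nu_i+\beta_i+k_i(y,\alpha)\big)-\E\varphi\big(\nu_i+\beta_i+k_i(y,\alpha)\big)\Big)\Big|.
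\]

Let $\sigma_i$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that $\E\sup_{k\in K}|\sum_i\sigma_i\psi_i(k_i)|\le2\E\sup_{k\in K}|\sum_i\sigma_ik_i|$ for bounded $K\subset\R^I$ and $1$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$. Symmetrize, and apply it conditionally on $\nu$ to $\psi_i(k)=\eta[\varphi(\nu_i+\beta_i+k)-\varphi(\nu_i+\beta_i)]$. This yields
\begin{align*}
\E\Delta_\varphi&\le\frac2{\sqrt I}+\frac4{\eta I}\E\sup_{y,\alpha}\Big|\sum_i\sigma_ik_i(y,\alpha)\Big|\\
&\le\frac2{\sqrt I}+\frac4{\eta I}\Big(B\sqrt I+\sum_j\Big(\sum_iw_{ij}^2\Big)^{1/2}\Big)\le\frac{C\rho}\eta=C\eta^2.
\end{align*}

Let $N$ be the fraction of players with $|m_i+\nu_i|\le\eta$. Apply the last bound to the piecewise linear function that equals one on $[-\eta,\eta]$ and zero outside $[-2\eta,2\eta]$. It gives $\E N\le4\overline f\eta+C\eta^2\le C\eta$.

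Now let $\varphi(u)=\min\{1,\max\{0,u/\eta\}\}$, and let player $i$ deviate by entering with probability $d_i=\varphi(m_i+\nu_i)$. Define $R$ and $R^d$ with $m_i$ in place of $m$. Then $R^d\le\eta N$. With $\zeta=\xi-\E[\xi\mid a]$, averaging \eqref{eq:obey} gives $\E R\le\E R^d+\E[\zeta(z-\bar d)]$. The variable $z-\bar d$ is within $\Delta_\varphi$ of a function of $a$, and $|\zeta|\le2B$. Therefore
\[
\E R\le\eta\,\E N+2B\,\E\Delta_\varphi\le C\eta^2.
\]
The fraction of players with $a_i\ne b(m_i+\nu_i)$ is at most $R/\eta+N$, whose expectation is at most $C\eta$. $\square$

\subsection{Proof of Theorem \ref{thm:id}}

Fix $\theta\in\Theta^{BSE}$ and $x$, and take an admissible shock and a BSE that generate $\phi^x$. Assumption \ref{as:resp} implies $|s(y)-s(y')|\ge\underline f|y-y'|$ on the ball of radius $B$. Since $|m|\le B$, the definition of $\hat y$ gives
\[
\underline f\,|\hat y-m|\le|s(\hat y)-z|+|z-s(m)|\le2|z-s(m)|.
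\]
Since $\xi$ has mean zero, $\E m=\E h^{x,\theta}(a)$. Thus $|M^x(\theta)|=|\E[\hat y-m]|\le CI^{-1/4}$ by Theorem \ref{thm:agree}. For the second claim, apply this bound at $\theta$ and at $\theta_0$, and use \eqref{eq:rank}. $\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix $x$, and write $\mu=w(x)^T\beta_0$ and $\kappa=\kappa_0$. Constants in this proof may depend on the example. Consider the game in which the gain from entry is $\nu_i+\mu+\kappa z_{-i}+\omega$, with $\omega\in\{-1,0,1\}$. Let $A_\omega(\nu)$ be its ordered equilibrium. In the data, $\omega$ is uniform and $a=A_\omega(\nu)$.

Put $\delta=(1-|\kappa|)/2$, and call the interval $(-\mu-\delta,\,-\mu+|\kappa|+\delta)$ the \emph{band}. Whatever the other firms do:
\begin{itemize}
\item A firm in or above the band gains more than $\delta$ from entry when $\omega=1$.
\item A firm in or below the band loses more than $\delta$ from entry when $\omega=-1$.
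\item When $\omega=0$, a firm above the band gains at least $\delta$, and a firm below it loses at least $\delta$.
\end{itemize}
Let $O$ record which firms have tastes in the band, together with the exact tastes of all other firms. Then $A_1(\nu)$ and $A_{-1}(\nu)$ depend only on $O$.

\subsubsection*{Part 1}

Let $\lambda=I^{-1/4}$. We construct a BSE of this game in which $a$ has the same distribution as in the data, $\nu$ is i.i.d.\ and independent of $\omega$, and $\E\omega$ is any prescribed number in $[-c\lambda,c\lambda]$. This suffices. Given $\beta$ close enough to $\beta_0$, prescribe $\E\omega=w(x)^T(\beta-\beta_0)$ and set $\xi=\omega-\E\omega$. Then $\xi$ is admissible, and $w(x)^T\beta+\xi=\mu+\omega$.

We keep the distribution of $O$ and work conditionally on $O$. Let $Q$ be the conditional distribution of $\nu$, and let $n\le I$ be the number of band firms. Under $Q$ their tastes are i.i.d. All constants below are uniform in $O$.

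\medskip\noindent\emph{Step 1: Outcomes generated by a common cutoff.}
Consider profiles $a$ in which the firms above the band enter, those below it stay out, and $k$ band firms enter. Let $T=T(k)=-\mu-\kappa z$, which lies in $[-\mu,-\mu+|\kappa|]$ and is nondecreasing in $k$. Let $p=p(k)$ be the probability that a band firm's taste is at least $T$. Extending $T$ linearly to real $k\in[0,n]$, we have $c\le p\le1-c$ and $|p(k)-p(k')|\le C|k-k'|/I$. Let
\[
E_a=\big\{a_i=\one\{\nu_i\ge T\}\text{ for every band firm }i\big\}.
\]
Then $Q(E_a)=p^k(1-p)^{n-k}$. Since $\kappa\le0$, we have $A_0(\nu)=a$ on $E_a$. The events $E_a$ are disjoint, because the number of band tastes at or above $T(k)$ is nonincreasing in $k$ and so equals $k$ at most once.

Let $k^*\in[0,n]$ solve $k^*=np(k^*)$, and call $a$ \emph{typical} if $|k-k^*|\le\sqrt n$. Typical profiles satisfy $|k-np(k)|\le C\sqrt n$. For $n\ge1$, Stirling's formula then gives $\binom nkp^k(1-p)^{n-k}\ge c/\sqrt n$, and there are at least $\sqrt n/2$ typical values of $k$. For $n=0$ there is one profile, and $Q(E_a)=1$. Hence the typical events have total probability at least some constant $c_0>0$. Choose weights $0\le U(a)\le Q(E_a)$ on the typical profiles with $\sum_aU(a)=c_0$, and let $Q_a=Q(\cdot\mid E_a)$. By disjointness,
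\begin{equation}\label{eq:dom1}
\textstyle\sum_aU(a)Q_a\le Q.
\end{equation}

\medskip\noindent\emph{Step 2: A second explanation of the same outcomes.}
Draw $\nu$ from $Q$. For each band firm draw an independent Bernoulli variable $\tau_i$ with mean $4\lambda$. Let
\[
E'_a=\big\{a_i=\one\{\nu_i-2\lambda\tau_i\ge T\}\text{ for every band firm }i\big\},
\]
and let $Q'_a$ be the distribution of $\nu$ conditional on $E'_a$. The events $E_a'$ are disjoint for the same reason as before. Their probabilities are $(p')^k(1-p')^{n-k}$, where $0\le p-p'\le C\lambda^2$. For typical $a$ and large $I$, the inequality $\log u\le u-1$ gives
\[
\log\frac{p^k(1-p)^{n-k}}{(p')^k(1-p')^{n-k}}\le\frac{(p-p')(k-np')}{p'(1-p')}\le C\lambda^2(\sqrt n+n\lambda^2)\le C.
\]
Thus there is a constant $\Lambda$ such that
\begin{equation}\label{eq:dom2}
\textstyle\sum_aU(a)Q'_a\le\Lambda Q.
\end{equation}

\medskip\noindent\emph{Step 3: Pooling the two explanations.}
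Fix a typical $a$. Define \emph{pool $a$} as the following distribution, in which the outcome is always $a$. With probability $(1-\lambda)/2$, $\omega=1$ and $\nu\sim Q_a$. With probability $(1+\lambda)/2$, $\omega=-1$ and $\nu\sim Q'_a$.

Let $\hat\omega_i$ be the expectation of $\omega$ in the pool given $\nu_i$. Since $\kappa\le0$, no firm wants to deviate if $\nu_i+\hat\omega_i\ge T$ for entrants and $\nu_i+\hat\omega_i\le T$ for the others. A firm outside the band has $\hat\omega_i=-\lambda$ and $|\nu_i-T|\ge\delta$, so its inequality holds for large $I$. For band firms, $Q_a$ and $Q_a'$ are product measures, and Bayes' rule gives the following posterior odds of $\omega=-1$ against $\omega=1$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{llll}
\text{Action}&\text{Taste}&\text{Odds}&\text{For large }I\\\hline
a_i=1&\nu_i\ge T+2\lambda&\frac{1+\lambda}{1-\lambda}\frac p{p'}=1+2\lambda+O(\lambda^2)&\hat\omega_i\ge-2\lambda\\
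a_i=1&T\le\nu_i<T+2\lambda&\frac{1+\lambda}{1-\lambda}\frac p{p'}(1-4\lambda)=1-2\lambda+O(\lambda^2)&\hat\omega_i\ge0\\
a_i=0&T\le\nu_i<T+2\lambda&\infty&\hat\omega_i=-1\\
a_i=0&\nu_i<T&\frac{1+\lambda}{1-\lambda}\frac{1-p}{1-p'}=1+2\lambda+O(\lambda^2)&\hat\omega_i\le0
\end{array}
\]
No other case has positive probability, and the required inequality holds in each row.

\medskip\noindent\emph{Step 4: Restoring independence.}
Fix $0\le\epsilon\le1/(3+3\Lambda)$, and put
\[
\pi_0=\tfrac13-\epsilon,\qquad\pi_{1}=\tfrac13+\tfrac\epsilon2(1-c_0\lambda),\qquad\pi_{-1}=\tfrac13+\tfrac\epsilon2(1+c_0\lambda).
\]
Define the distribution of $(\omega,\nu,a)$ given $O$ as the sum of four measures.
\begin{enumerate}
\item[(i)] $\omega=0$, $\nu$ has measure $\pi_0Q$, and $a=A_0(\nu)$.
\item[(ii)] $\nu$ has measure $\epsilon(Q-\sum_aU(a)Q_a)$, $a=A_0(\nu)$, and $\omega$ is an independent uniform sign.
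\item[(iii)] Each typical pool $a$ has weight $\epsilon U(a)$.
\item[(iv)] For each $\omega=\pm1$, $\nu$ has measure $\pi_\omega Q-H_\omega$ and $a=A_\omega(\nu)$. Here $H_\omega$ is the measure of $\nu$ that (ii) and (iii) together assign to state $\omega$.
\end{enumerate}
The measure in (ii) is nonnegative by \eqref{eq:dom1}. By \eqref{eq:dom1} and \eqref{eq:dom2}, $H_\omega\le\epsilon(1+\Lambda)Q\le Q/3$, so the measures in (iv) are nonnegative. The mass of $H_\omega$ is $\pi_\omega-1/3$, so each of them has mass $1/3$.

The marginal of $(\omega,\nu)$ given $O$ is $\pi\otimes Q$, and $\pi$ does not depend on $O$. Hence the tastes are i.i.d.\ and independent of $\omega$.

Components (i)--(iii) have total mass $1/3$, and together they give $a$ the distribution of $A_0(\nu)$ under $Q$. Component (iv) puts mass $1/3$ on each of $A_1$ and $A_{-1}$, which are determined by $O$. So $a$ is distributed as in the data.

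No firm wants to deviate even if it is told $O$ and the component. In (i) and (iv) the outcome is a Nash equilibrium at the true state. In (ii) it is a Nash equilibrium at the expected state given $\nu$. Step 3 covers (iii). The distribution is therefore a BSE, and $\E\omega=-\epsilon c_0\lambda$.

Varying $\epsilon$ gives every mean in $[-c\lambda,0]$. For positive means, use $\nu_i+2\lambda\tau_i$ in Step 2 and exchange the states $1$ and $-1$ in Steps 3 and 4. The sufficient inequalities in Step 3 are symmetric between entrants and non-entrants, so the same verification applies. Since $\mathcal X$ is finite, one constant $c$ serves for all $x$.

\subsubsection*{Part 2}

Let $\eta=\delta/6$, and suppose that $|w(x)^T(\beta-\beta_0)|+|\kappa'-\kappa_0|\le\eta$ for every $x$, where $\theta=(\beta,\kappa')$. Keep the distribution of $(\omega,\nu,a)$ that generated the data, and set $\xi=(1+\eta)\omega$, which is admissible. The new gain from entry differs from the old one by at most $2\eta$. The change is nonnegative when $\omega=1$ and nonpositive when $\omega=-1$. The old gain is nonnegative whenever $a_i=1$.

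We must show that $a_i$ times the new gain has nonnegative expectation given $\nu_i$. A firm below the band enters only when $\omega=1$, so this holds. Any other firm enters for sure when $\omega=1$, with old gain above $\delta$, so the expectation is at least $\delta/3-2\eta=0$.

Likewise, a firm above the band stays out only when $\omega=-1$. Any other firm stays out for sure when $\omega=-1$, with old gain below $-\delta$. So $1-a_i$ times the new gain has nonpositive expectation given $\nu_i$. The distribution is a BCE at $\theta$.

\subsubsection*{Part 3}

The data generating equilibrium and an equilibrium from Part 1 have the same distribution of $a$, and their expected common payoffs differ by $c\lambda$. Let $m$ and $m'$ be the corresponding functions of $a$. Then
\[
\E|z-s(m)|+\E|z-s(m')|\ge\underline f\,|\E m-\E m'|\ge c\lambda.
\]
In one of the two equilibria, the expected share error is thus at least $cI^{-1/4}$. For large $I$, \eqref{eq:chain} gives the lower bounds on $\E D$ and $\E R$ in that equilibrium. $\square$

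\subsection{Proof of Theorem \ref{thm:learn}}

\subsubsection*{Part 1}

Here $\zeta=\xi-\E[\xi\mid a]$ and $v=\E|\zeta|^2$. Let $0\le\lambda\le\underline f/(2\sqrt J)$. For each $q\in\{-1,1\}^J$ there is a vector $m_q$, depending only on $a$ and $q$, such that
\[
s(m_q)=s(m)+\lambda q,\qquad|m_q-m|\le\lambda\sqrt J/\underline f.
\]
To see this, note that $s$ is the gradient of $V(y)=\E\max_{e\in\A}e\cdot(y+\nu_i)$. Minimize $V(y)-(s(m)+\lambda q)\cdot y$ over the closed unit ball centered at $m$. On the boundary the outward derivative is at least $\underline f-\lambda\sqrt J>0$, so the minimizer is interior. The first-order condition gives the equation, and Assumption \ref{as:resp} gives the distance bound.

Consider the deviation $d_i=b(m_{q_i}+\nu_i)$. Since $d_i$ is optimal at $m_{q_i}$,
\[
0\le(b(m+\nu_i)-d_i)\cdot(m+\nu_i)\le(b(m+\nu_i)-d_i)\cdot(m-m_{q_i})\le C\lambda.
\]
The middle terms vanish unless $d_i\ne b(m+\nu_i)$, in which case $i$ is counted in $N(m,C\lambda)$. By Lemma \ref{lem:ulln},
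\[
\E R^d\le C\lambda(\lambda+I^{-1/2})\le C(\lambda^2+I^{-1}),\qquad|\bar d-s(m)-\lambda\bar q(\xi)|\le C\Delta.
\]
Let $\xi'$ be a conditionally independent copy of $\xi$ given $a$. Assumption \ref{as:signal} gives
\[
\E[\zeta\cdot\bar q(\xi)]=\tfrac12\E\big[(\xi-\xi')\cdot(\bar q(\xi)-\bar q(\xi'))\big]\ge\gamma v.
\]
Lemma \ref{lem:basic} and $R\ge0$ now imply, for a constant $C_1$,
\[
\lambda\gamma v\le C_1\big(\lambda^2+(v/I)^{1/2}+I^{-1}\big).
\]

Choose $\lambda=c_1\gamma v$, with $c_1>0$ so small that $C_1c_1\le1/2$ and $c_1B^2\le\underline f/(2\sqrt J)$. Then
\[
\gamma^2v^2\le C\big((v/I)^{1/2}+I^{-1}\big).
\]
If $v\ge1/I$, this gives $v^3\le C/(\gamma^4I)$. If $v<1/I$, then $v\le(\gamma^4I)^{-1/3}$ directly. Together with $v\le B^2$, this proves the first bound.

If $a_i=b(m+\nu_i)$ but $a_i$ is not a best response at the true state, then $i$ is counted in $N(m,\sqrt2(|\zeta|+L/I))$. Hence $D^*\le D+C(|\zeta|+I^{-1}+\Delta)$. A BSE with baseline $S^{signal}$ induces one with baseline $S^{taste}$, so Theorem \ref{thm:agree} gives $\E D^*\le C(I^{-1/4}+\sqrt v)$. The second bound follows, since $I^{-1/4}\le\min\{1,(\gamma^4I)^{-1/6}\}$.

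\subsubsection*{Part 2}

Let $A=|\kappa|+4$, $K=\lceil(\gamma^4I)^{1/6}\rceil$ and $\eta=1/(2K)$. Then $\eta\ge\frac14\min\{1,(\gamma^4I)^{-1/6}\}$ and $I\gamma^4\eta^6\le1/64$. Divide $[-1,1]$ into $K$ intervals of length $4\eta$. Pair each point in the left half of an interval with the point $2\eta$ to its right. The mediator announces the pair $\{\xi_0-\eta,\xi_0+\eta\}$ that contains $\xi$. Its two elements are equally likely, and we condition on it from now on.

The posterior mean of $\xi$ given one signal $q$ is
\[
\hat\xi(q)=\xi_0+\frac{q\gamma\eta^2}{1+q\gamma\xi_0}\in[-1,1],\qquad\text{so}\quad0\le\hat\xi(1)-\hat\xi(-1)\le4\gamma\eta^2.
\]
Let the \emph{label} $\ell_i$ be $\nu_i+\hat\xi(q_i)$, clipped to the interval $[-(A-2),A-2]$. In the interior of this interval, $\ell_i$ has density $1/(2A)$ conditional on any $(\xi,q_i)$. Given $\xi$, the atoms at the endpoints have masses $(2\pm\E[\hat\xi(q_i)\mid\xi])/(2A)\ge1/(2A)$. Between the two states each mass differs by at most $2\gamma^2\eta^3/A$.

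The chi-squared divergence between the two distributions of one label is therefore at most $16\gamma^4\eta^6/A\le4\gamma^4\eta^6$. This also bounds their relative entropy. Let $P_\xi(\ell)$ be the density of the label profile with respect to a common dominating measure, and let $P_*(\ell)$ be its minimum over the two states. By Pinsker's inequality,
\[
\textstyle\int P_*\ge1-(2I\gamma^4\eta^6)^{1/2}\ge1/2.
\]

With probability $P_*(\ell)/P_\xi(\ell)$ the mediator \emph{conceals}: he announces $\ell$ and recommends the ordered equilibrium of the game with entry gains $\ell_i+\kappa z_{-i}$. Otherwise he announces $(\xi,\nu)$ and recommends the true ordered equilibrium, from which no firm wants to deviate.

Under concealment, a firm whose label is at an endpoint has $|\nu_i|\ge|\kappa|+1$, and it is recommended its dominant action. For any other firm, the joint density of $(\xi,\ell,q_i)$ and concealment is
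\[
\tfrac12P_*(\ell)\Pr(q_i\mid\xi,\ell_i)=\tfrac12P_*(\ell)\Pr(q_i\mid\xi),
\]
and $\nu_i$ is determined by $(\ell_i,q_i)$. Its posterior mean of $\xi$ is therefore $\hat\xi(q_i)$, and its expected gain from entry is exactly $\ell_i+\kappa z_{-i}$. The recommendation is optimal, so we have a BSE.

Concealment has probability at least $1/2$ and leaves the two states equally likely given the announcement. Since $a$ is a function of the announcement, $v\ge\eta^2/2$. This is the first lower bound.

Finally, $s(g)=(A+\kappa z+\xi)/(2A)$. Under concealment its two equally likely values differ by $\eta/A$, so $\E|z-s(g)|\ge\eta/(4A)$. A firm that best responds to the true state chooses $b(g+\nu_i)$ unless $|g+\nu_i|\le|\kappa|/I$. By Lemma \ref{lem:ulln}, $|z-s(g)|\le D^*+C(I^{-1}+\Delta)$. Hence
\[
\E D^*\ge\eta/(4A)-CI^{-1/2}.
\]
Because $\eta\ge I^{-1/6}/4$, the right side is at least $c\eta$ for large $I$, uniformly in $\gamma$. $\square$

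\end{document}
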